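# Average-Case Learning Time of the Offline Spectral Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many corrections offline spectral learning makes on a random linear threshold function of $n$ Boolean variables. The target has Gaussian weights, and learning starts at its spectral vector. The margin of such a function is exponentially small, so margin arguments give only exponential bounds. We prove that, with probability tending to one, the rule of Kotsovsky, Geche and Batyuk realizes the target exactly after $n^{1+o(1)}$ corrections. The number of corrections needed to leave fewer than $n^\varepsilon$ of the $2^n$ inputs misclassified is asymptotic to $n/\log_2(2/(2-\sigma))$ for a normalizing coefficient $0<\sigma<2$, and to $n/\log_2 n$ for $\sigma=2$. If the additive term of the rule is replaced by a dead zone, the same formulas give the time of exact termination. Thus reflection is faster, by an unbounded factor, than every other fixed coefficient in $(0,2]$.**

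Keywords—offline learning, threshold function, Chow parameters, relaxation method, average-case analysis.

## I. Introduction

The spectral algorithm of Dertouzos [1] synthesizes a threshold unit by comparing the spectral vector (the Chow parameters) of the target with that of the current unit. It is an offline relative of the relaxation method [2]. Kotsovsky, Geche and Batyuk [3] showed that an additive term in the step length makes it finite, and asked for bounds on the number of iterations. In their experiments, random functions of 20 variables were learned in about seven corrections. The best normalizing coefficient was almost exactly 2, in agreement with observations on online learning [4]. Their finiteness theorem explains neither fact.

Known general bounds do not explain them either. Estimates for the perceptron [5] and its batch versions [6] involve the inverse square of the margin, which here is at least $4^n/n^{O(1)}$. The spectral step is a scaled Polyak step [7]. The known linear rates for such steps [8, 9] depend on smoothness and growth constants, while our objective is piecewise linear with exponentially many pieces. Cutting-plane learners need $O(n^2\log n)$ corrections [10], but they are different algorithms. The reconstruction algorithm of [11] uses Chow parameters to find an approximation of the target. We know of no earlier subexponential bound for exact spectral learning of random functions.

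We find the leading term of the learning time. The inputs near a random separating hyperplane are the near-optimal solutions of random number partitioning. We borrow Fourier integrals and moment calculations from that subject [12, 13], as well as first-moment bounds for tuples of solutions [14]. Two further ingredients are needed: control of points that the algorithm chooses adaptively, and control of the joint geometry of polynomially many solutions.

The paper is organized as follows. Sections II and III describe the model and the learning rule. Section IV states the result, and Sections V–VII prove it. We then compare it with the published simulations and draw conclusions.

## II. Threshold Units and Random Targets

Put $m=n+1$, $Q=\{-1,1\}^m$, and $\chi(a)=(1,a)$ for $a\in\{-1,1\}^n$. The *target* is
$$f(a)=\operatorname{sgn}(w\cdot\chi(a)),$$
where $w$ has the Gaussian distribution $\gamma=N(0,I/m)$. Almost surely no weighted sum vanishes. The set of signed inputs and the *spectral vector* are
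$$Y=\{f(a)\chi(a)\}=\{y\in Q:w\cdot y>0\},\qquad s(f)=\sum_{y\in Y}y.$$
An *error* of a weight vector $v$ is a point $y\in Y$ with $v\cdot y\le0$. Thus a zero weighted sum counts as an error. Let $f_v$ be the Boolean function that differs from $f$ exactly at the errors of $v$.

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\mathbb E_x$ denotes the average over $Q$. We set
$$L=\ln m,\qquad \ell=L^2/m,\qquad \kappa=\sqrt{2/\pi}.$$
Positive constants $c,C$ may depend on the fixed parameters, and $m$ is always sufficiently large. We write $A\lesssim B$ for $A\le L^{O(1)}B$. The abbreviation *w.h.p.* means with probability tending to one.

## III. Learning Framework

Define
$$G_0(v)=s(f)-s(f_v)=2\sum_{y\in Y:\,v\cdot y\le0}y,\qquad F_0(v)=-v\cdot G_0(v).$$
Fix $h\ge0$, and let $e_1$ be the coordinate vector of the threshold. Let $G(v)$ and $F(v)$ be the averages of $G_0$ and $F_0$ over the two points $v\pm he_1$. Since $e_1\cdot y=\pm1$,
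$$G(v)=\sum_{v\cdot y\le h}y+\sum_{v\cdot y\le-h}y,\qquad F(v)=\sum_{y}\big[(h-v\cdot y)_++(-h-v\cdot y)_+\big],\tag{1}$$
with all sums over $Y$. Put $V(v)=\{y\in Y:v\cdot y\le h\}$.

Learning starts at $w^0=s(f)$, as recommended in [3]. Write $G_k,F_k,V_k$ for the values at $w^k$. As long as $w^k$ has an error, we make the correction
$$w^{k+1}=w^k+\alpha_kG_k,\qquad \alpha_k=\frac{\sigma F_k+\tau}{\|G_k\|^2},\tag{2}$$
where $\sigma>0$ and $\tau\ge0$ are fixed. The denominator is nonzero because $w\cdot G_k>0$. We consider two rules.

1. The *additive rule* has $h=0$ and $\tau>0$. It is rule (8) of [3] with constant parameters and our convention on zero sums.
2. The *dead-zone rule* has $h>0$ and $\tau=0$. It is a spectral form of the classical relaxation with a margin [15], and uses two spectral vectors per correction.

Suppose that $\sigma\le2$ and that $p\cdot y\ge0$ for all $y\in V_k$. By (1),
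$$G_k\cdot(p-w^k)\ge F_k+\sum_{y\in V_k}(p\cdot y-h).$$
Expanding the square gives the Fejér-type inequality
$$\|w^{k+1}-p\|^2\le\|w^k-p\|^2-\alpha_k\Big(2\sum_{y\in V_k}(p\cdot y-h)-\tau\Big).\tag{3}$$

Remark 1. We count corrections, as in [3]. Each spectral vector is a sum over the cube, so our bounds are not bounds on bit complexity.

## IV. Number of Corrections

Let $T(X)$ be the first $k$ for which $w^k$ has fewer than $X$ errors. The learning time is $T=T(1)$. For $0<\sigma<4$ put
$$N_\sigma=\frac{n}{\log_2(2/|2-\sigma|)}\quad(\sigma\ne2),\qquad N_2=\frac{n}{\log_2n}.$$

**Theorem 1.** *Fix $\sigma\in(0,2]$ and $\varepsilon\in(0,1)$.*

*(a) For the additive rule, $T(n^\varepsilon)/N_\sigma\to1$ in probability, and w.h.p.*
$$(1-\varepsilon)N_\sigma\le T\le n^{1+\varepsilon}.$$

*(b) For the dead-zone rule, $T/N_\sigma\to1$ in probability.*

Proof. We use two propositions, proved in the following sections.

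**Proposition 1.** *Fix $\sigma\in(0,4)$ and $h,\tau\ge0$. W.h.p. there is an index $k_1=(1+o(1))N_\sigma$ such that every $w^k$ with $k<k_1$ has at least $\exp(m^{2/3})$ errors, and*
$$\|w^{k_1}-\lambda2^mw\|\le\exp(2m^{2/3})\quad\text{for some }\lambda=\kappa/2+o(1).$$

**Proposition 2.** *Fix $\sigma\in(0,2]$ and $\delta\in(0,1/50]$. W.h.p. the dead-zone rule satisfies $T-k_1\lesssim m^{2/3}$, and the additive rule satisfies*
$$T(X)-k_1\lesssim m^{2/3}+m^{1+6\delta}/X\qquad(1\le X\le m).$$

Proposition 1 gives all the lower bounds. For the upper bounds, apply Proposition 2 with $\delta=\varepsilon/50$ and with $X=1$ or $X=n^\varepsilon$. ∎

Remark 2. For Gaussian inputs, a spectral vector would be proportional to the unit weight vector. One reflection ($\sigma=2$, $h=\tau=0$) would then reach the target. On the cube, we show that a reflection leaves a fraction $n^{-1+o(1)}$ of the angle to the target, until that angle is $2^{-n+o(n)}$.

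## V. Geometric Stage of Learning

Put $\varphi(v)=\mathbb E_x|v\cdot x|$ and $g(v)=\mathbb E_x[x\operatorname{sgn}(v\cdot x)]$. Our estimates allow any signs at zero sums. With the signs prescribed in Section II,
$$-2^{-n}G_0(v)=g(v)-g(w),\qquad 2^{-n}F_0(v)=\varphi(v)-\varphi(w)-g(w)\cdot(v-w).\tag{4}$$
We approximate $\varphi$ by a smooth function outside a small set, and then show that the algorithm stays where the approximation is valid.

We use the representation $|t|=\frac2\pi\int_0^\infty(1-\cos\xi t)\xi^{-2}d\xi$, as in [16]. With $\xi_0=m^{3/8}$, it gives $\varphi=\Psi+P[1]$, where
$$\Psi(v)=\frac2\pi\Big(\int_0^{\xi_0}\frac{1-\prod_i\cos\xi v_i}{\xi^2}\,d\xi+\frac1{\xi_0}\Big),$$
$$P[\eta](v)=-\frac2\pi\int_{\xi_0}^\infty\eta(\xi)\,\mathbb E_x\cos(\xi v\cdot x)\,\frac{d\xi}{\xi^2}.$$
We work in the sets
$$U=\{\|v\|_\infty\le3\sqrt\ell,\ \tfrac14\le\|v\|\le3\},\qquad U_0=\{\|v\|_\infty\le2\sqrt\ell,\ \tfrac12\le\|v\|\le2\}.$$

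**Lemma 1.** *Let $q(v)=\sum_iv_i^4$. On $U$,*
$$\frac{\Psi(v)}\kappa=\|v\|+\frac{q(v)}{12\|v\|^3}+\Psi_1(v),\qquad\|D^j\Psi_1\|=O(\ell^2m^{2j/5})\quad(j\le3).$$
*In particular, the first two derivatives of $\Psi/\kappa-\|\cdot\|$ are $O(\ell)$, and the third is $O(\sqrt\ell)$.*

Proof. Let $v=v_0+\zeta z$, where $v_0\in U$, $z$ is a real unit vector, and $\zeta$ is complex with $|\zeta|\le m^{-2/5}$. Put $t=\sum v_i^2$. Then
$$\operatorname{Re}t\ge\tfrac1{20},\qquad \xi_0\|v\|_\infty=o(1),\qquad\sum|v_i|^4=O(\ell),\qquad\sum|v_i|^6=O(\ell^2).$$
The expansion of $\ln\cos$ gives, for $\xi\le\xi_0$,
$$\prod_i\cos\xi v_i=e^{-\xi^2t/2}\Big(1-\frac{\xi^4q(v)}{12}\Big)+O\big(\ell^2(\xi^6+\xi^8)e^{-\xi^2/50}\big).$$
Integration yields $\Psi/\kappa=t^{1/2}+qt^{-3/2}/12+O(\ell^2)$. The remainder is holomorphic in $\zeta$. Cauchy's estimates and polarization bound its derivatives. The last assertion follows by differentiating $q/\|v\|^3$. ∎

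Put $r=2^{-m}\exp(m^{2/3})$.

**Lemma 2.** *There are a set $\mathcal B$ with $\gamma(\mathcal B)\le\exp(-m^{2/3}/3)$ and a function $\tilde P$, both independent of the target, with the following properties. On $U$, the norm and the Lipschitz constant of $\nabla\tilde P$ are $O(m^{-4})$. If $v$ is within $2r$ of a point of $U_0\setminus\mathcal B$, then $\tilde\varphi=\Psi+\tilde P$ satisfies*
$$\varphi(v)=\tilde\varphi(v)+O(r^2/L),\qquad g(v)=\nabla\tilde\varphi(v)+O(r/L).\tag{5}$$

Proof. *The exceptional set.* Define
$$R[\eta](v)=\frac2\pi\int_{\xi_0}^\infty\eta(\xi)\,\mathbb E_x[x\sin(\xi v\cdot x)]\,\frac{d\xi}\xi.$$
For compactly supported $\eta$, the function $P[\eta]$ is entire and has gradient $R[\eta]$. If $v$ has no zero sums, then $g(v)=\nabla\Psi(v)+R[1](v)$. We use the cutoffs
$$\eta_b(\xi)=\min\{1,(2-2\xi/b)_+\},\qquad\hat\eta_b(\xi)=(1-\xi/b)_+^2.$$
Call $v$ *good* if it has no zero sums and, for every power of two $b\in[1/4,2L/r]$,
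$$|P[1-\eta_b](v)|\le m^{-4}b^{-2},\qquad\|R[1-\eta_b](v)\|\le m^{-4}b^{-1},\tag{6}$$
$$\sup_{\|u\|\le6L/b}\|D^2P[\eta](v+u)\|\le m^{-4}\quad\text{for }\eta=\eta_b,\hat\eta_b.\tag{7}$$
Let $\mathcal B$ consist of the remaining points.

Let $v\sim\gamma$ and $x,x'\in Q$. The expectations of $\cos(\xi v\cdot x)\cos(\xi'v\cdot x')$ and of the corresponding product of sines are bounded in absolute value by $e^{-(\xi^2+\xi'^2)/2}\cosh(\xi\xi'x\cdot x'/m)$. The average of this bound over $x,x'$ is
$$J(\xi,\xi')=e^{-(\xi-\xi')^2/2}\Big(\frac{1+e^{-2\xi\xi'/m}}2\Big)^m.$$
The last factor is at most $\exp(-m^{3/4}/2)$ when $\xi,\xi'\ge\xi_0$, and at most $2^{1-m}$ when $\xi,\xi'\ge m$. Put
$$J_b=m\exp(-m^{3/4}/2)+b2^{-m}\le3L\exp(-m^{2/3}).$$
Integrating $J$, with Fatou's lemma for the improper integral, we obtain
$$b^4\,\mathbb E|P[1-\eta_b](v)|^2+b^2\,\mathbb E\|R[1-\eta_b](v)\|^2\le CmJ_b,$$
$$\mathbb E\|D^{j+2}P[\eta](v)\|_F^2\le Cm^{j+2}b^{2j}J_b\qquad(\eta=\eta_b,\hat\eta_b),$$
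where $C$ does not depend on $j\ge0$. By the Taylor series, the supremum in (7) has expectation at most $Cme^{6L\sqrt m}J_b^{1/2}$. Markov's inequality and a union bound over the $O(m)$ values of $b$ give the bound on $\gamma(\mathcal B)$.

*The extension.* Let $Z$ be a maximal $r$-separated subset of $U_0\setminus\mathcal B$. Write $P=P[1]$ and $R=R[1]$. For $z,z'\in Z$ at distance $d>0$, apply (6) and (7) with $b\in[1/d,2/d]$. With $a=4m^{-4}$, this gives
$$\|R(z')-R(z)\|\le ad,\qquad|P(z')-P(z)-R(z)\cdot(z'-z)|\le ad^2.$$
By Wells's extension theorem [17], data satisfying these inequalities are the values and gradients of a function on $\mathbb R^m$ whose gradient is $5a$-Lipschitz. Let $\tilde P$ be this function. Condition (6) with $b=1$ bounds its gradient on $Z$, and hence on $U$.

*Nearby points.* A point $v$ as in the statement is within $3r$ of some $z\in Z$. Choose $b\in[L/r,2L/r]$, so that the ball in (7) around $z$ contains $v$. We have
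$$\int_0^1(1-\xi)^2\cos\xi t\,d\xi=\frac{2(t-\sin t)}{t^3}\ge\frac c{1+t^2}.$$
Hence, in the positive semidefinite order,
$$cb\,\mathbb E_x\frac{xx^{\mathsf T}}{1+(bv\cdot x)^2}\preceq\int_0^b\hat\eta_b(\xi)\,\mathbb E_x[xx^{\mathsf T}\cos(\xi v\cdot x)]\,d\xi\preceq CI.\tag{8}$$
The second inequality holds because the integral equals $\frac\pi2(D^2\Psi+D^2P[\hat\eta_b])(v)+O(\xi_0^2/b)$.

Two integrations by parts show that both
$$\int_0^\infty(1-\eta_1(\xi))\frac{\cos\xi t}{\xi^2}\,d\xi\quad\text{and}\quad\operatorname{sgn}t-\frac2\pi\int_0^1\eta_1(\xi)\frac{\sin\xi t}\xi\,d\xi$$
are $O(1/(1+t^2))$. This remains true for either sign at $t=0$. Apply (8) to $e_1$ and to an arbitrary unit vector $u$, and use $|u\cdot x|\le1+(u\cdot x)^2$. We get
$$\varphi(v)=(\Psi+P[\eta_b])(v)+O(b^{-2}),\qquad g(v)=\nabla(\Psi+P[\eta_b])(v)+O(b^{-1}).$$
Finally, $P[\eta_b]-\tilde P$ has value $O(b^{-2})$ and gradient $O(b^{-1})$ at $z$. Its gradient is $O(m^{-4})$-Lipschitz between $z$ and $v$. This proves (5). ∎

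**Proof of Proposition 1.**

*Step 1: a smooth trajectory.* Put $\rho=|1-\sigma/2|<1$ and $\psi=\tilde\varphi/\kappa-\|\cdot\|$. On $U$, the norm and the local Lipschitz constant of $\nabla\psi$ are $O(\ell)$. Let
$$W=\{\|w\|_\infty\le\sqrt\ell,\ \tfrac12\le\|w\|\le2\}.$$
For $w\in W$ and $\|u\|=O(\ell)$ define
$$d=\|w\|\big(\nabla\psi(w+u)-\nabla\psi(w)\big),\qquad B=2\|w\|\big(\psi(w+u)-\psi(w)-\nabla\psi(w)\cdot u\big),$$
$$\Delta(w,u)=\frac{\|u\|^2+B}{\|u+d\|^2}(u+d)-u,\qquad\Delta(w,0)=0.\tag{9}$$
Then $d=O(\ell\|u\|)$ and $B=O(\ell\|u\|^2)$. Along a Lipschitz path $(w,u)$ of unit speed, $\dot d=O(\ell)$ and $\dot B=O(\ell\|u\|)$ almost everywhere. For the latter bound, note that the bracket defining $B$ has derivative
$$(\nabla\psi(w+u)-\nabla\psi(w))\cdot(\dot w+\dot u)-u\cdot\tfrac{d}{dt}\nabla\psi(w).$$
The expression (9) vanishes identically when $d=0$ and $B=0$. Its partial derivatives in $u,d,B$ are $O(\ell)$, $O(1)$ and $O(1/\|u\|)$, respectively. Therefore $\dot\Delta=O(\ell)$.

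Let $\mathcal N(w,z)=\|w\|\frac{w+z}{\|w+z\|}-w$, and set
$$\Gamma(w,u)=\mathcal N\big(w,(1-\tfrac\sigma2)u-\tfrac\sigma2\Delta(w,u)\big).$$
For $\|z\|=O(\ell)$ we have $\|\partial_z\mathcal N\|\le1+C\ell$ and $\|\partial_w\mathcal N\|\le C\ell$. Hence $\Gamma(w,0)=0$ and
$$\|\dot\Gamma\|\le(\rho+C\ell)\|\dot u\|+C\ell\|\dot w\|.\tag{10}$$
Define $\bar u_0=\mathcal N(w,\|w\|\nabla\psi(w))$ and $\bar u_{k+1}=\Gamma(w,\bar u_k)$. By (10) and induction, $\|\bar u_k\|\le C\ell(\rho+C\ell)^k$. Also, $\bar u_k(w)$ is $O(\ell)$-Lipschitz on every segment in $W$, uniformly in $k$.

*Step 2: avoiding the exceptional set.* Let $W'=W\cap\{\|w\|\ge3/4\}$. Two points of $W'$ at distance at most $1/4$ are joined by a segment in $W$. For more distant pairs we use $\|\bar u_k\|=O(\ell)$. So $\bar u_k$ is $O(\ell)$-Lipschitz on all of $W'$.

The map $w\mapsto w+\bar u_k(w)$ is therefore injective on $W'$, and its inverse is $(1+C\ell)$-Lipschitz. It preserves norms, and hence the Gaussian density. Consequently
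$$\gamma\{w\in W':w+\bar u_k(w)\in\mathcal B\}\le(1+C\ell)^m\gamma(\mathcal B)\le\exp(CL^2-m^{2/3}/3).$$
Thus w.h.p. $w\in W'$, $\|w\|=1+o(1)$, and the points $w$ and $w+\bar u_k$ for $k\le m^2$ all belong to $U_0\setminus\mathcal B$. We assume this from now on.

*Step 3: following the smooth trajectory.* Let $k_1$ be the first index with $\|\bar u_{k_1}\|\le m^4r$. Then $k_1=O(m)$. Write $w^k=\nu_k(w+u_k)$, where $\nu_k=\|w^k\|/\|w\|$. We claim that
$$\|u_k-\bar u_k\|\le r,\qquad\nu_k=(\kappa+o(1))2^n\qquad(k\le k_1).\tag{11}$$
For $k=0$ this follows from $w^0=2^ng(w)$ and (5).

Suppose that (11) holds for some $k<k_1$. Then $\|u_k\|\ge m^4r/2$. Since $h/\nu_k=o(r/L)$, estimate (5) applies at $w$, at $w+u_k$, and at $w+u_k\pm he_1/\nu_k$. Using (4) and $\|w+u_k\|=\|w\|$, we obtain
$$-2^{-n}G_k=\frac\kappa{\|w\|}(u_k+d)+O(r/L),$$
$$\frac{2^{-n}F_k}{\nu_k}=\frac\kappa{2\|w\|}(\|u_k\|^2+B)+O(r\|u_k\|/L),$$
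where $d,B$ are evaluated at $(w,u_k)$. The first formula also holds for $G_0(w^k)$. Each error contributes a vector of norm $2\sqrt m$ to $G_0(w^k)$, so $w^k$ has at least $\exp(m^{2/3})$ errors. In particular, a correction is made.

The contribution of $\tau$ to $w^{k+1}/\nu_k$ is $O(4^{-m}/\|u_k\|)=o(r/L)$. Hence
$$w^{k+1}/\nu_k=w+(1-\tfrac\sigma2)u_k-\tfrac\sigma2\Delta(w,u_k)+O(r/L).\tag{12}$$
It follows that $u_{k+1}=\Gamma(w,u_k)+O(r/L)$. By (10),
$$\|u_{k+1}-\bar u_{k+1}\|\le(\rho+C\ell+C/L)r\le r.$$
Also, $\nu_{k+1}/\nu_k=1+O(\|u_k\|)$ and $\sum_{j\le k}\|u_j\|=O(\ell)$. This proves (11). It only remains to evaluate $k_1$.

*Step 4: the rate for $\sigma\ne2$.* Put $t_i=\sqrt m\,w_i$. Let $z_1,z_3,z_5$ be the Gram–Schmidt orthonormalization of the vectors $(t_i)$, $(t_i^3)$, $(t_i^5)$. By the law of large numbers, the norms removed in this procedure are asymptotic to $\sqrt m$, $\sqrt{6m}$ and $\sqrt{120m}$, as for the Hermite polynomials.

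The component of $\nabla(q/(12\|\cdot\|^3))(w)$ orthogonal to $w$ is that of $(w_i^3)/(3\|w\|^3)$. Lemma 1 therefore gives, w.h.p.,
$$\|u_0\|=\frac{\sqrt6+o(1)}{3m},\qquad\frac{u_0}{\|u_0\|}=z_3+O(m^{-1/2}).\tag{13}$$
Since $w\cdot\bar u_k=-\|\bar u_k\|^2/2$, the normalization in $\Gamma$ changes its argument by $O(\ell\|\bar u_k\|)$. Thus
$$\|\bar u_{k+1}\|=(\rho+O(\ell))\|\bar u_k\|.$$
For $\sigma\ne2$, this and (13) give $k_1=(1+o(1))N_\sigma$. For $\sigma=2$, they give $k_1\le(1+o(1))N_2$.

*Step 5: the lower bound for $\sigma=2$.* For $k<k_1$ we have $F_k=-w^k\cdot G_k+O(\|G_k\|)$. So $w^{k+1}$ is within $O(1)$ of the mirror image of $w^k$ in $G_k^\perp$. Hence $\nu_{k+1}=\nu_k+O(1)$, and (12) becomes $u_{k+1}=-\Delta(w,u_k)+O(r)$.

Put $H=I+\|w\|D^2(\Psi/\kappa-\|\cdot\|)(w)$, and define
$$\Lambda(u)=u-\frac{u\cdot Hu}{\|Hu\|^2}Hu,\qquad\omega(u)=\frac{\|\Lambda(u)\|}{\|u\|}.$$
The map $-\Lambda$ is (9) with $d=(H-I)u$ and $B=u\cdot(H-I)u$. In particular, it is homogeneous and $O(\ell)$-Lipschitz. By Taylor's formula and Lemmas 1 and 2,
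$$u_{k+1}=\Lambda(u_k)+O(\zeta_k\|u_k\|),\qquad\zeta_k=m^{-4}+\sqrt\ell\,\|u_k\|,\qquad\sum_{k<k_1}\zeta_k=O(\ell^{3/2}).\tag{14}$$

The contraction ratio cannot decrease under $\Lambda$; this is an analogue of a classical property of steepest descent [18]. Indeed, $u'=\Lambda(u)$ is the orthogonal projection of $u$ on $(Hu)^\perp$. Since $H$ is symmetric, $u\cdot\Lambda(u')=u\cdot u'=\|u'\|^2$. The Cauchy–Schwarz inequality gives $\omega(u')\ge\omega(u)$ whenever $u'\ne0$.

The vectors $z_3,z_5$ are orthogonal to each other and to $w$. By Lemma 1,
$$z_5\cdot Hz_3=\|w\|^{-2}\sum_iw_i^2z_{3,i}z_{5,i}+o(1/m)=\frac{\sqrt{120/6}+o(1)}m.$$
Together with (13) and $H=I+O(\ell)$, this implies $\omega(u_0)\ge4/m$.

As long as $\omega(u_k)\ge3/m$, the unit vectors along $u_{k+1}$ and $\Lambda(u_k)$ differ by $O(m\zeta_k)$. Therefore
$$\omega(u_{k+1})\ge\omega(u_k)-C\ell m\zeta_k.$$
By (14), the total loss is $O(m\ell^{5/2})=o(1/m)$. So $\omega(u_k)\ge3/m$ and $\|u_{k+1}\|\ge2\|u_k\|/m$ for every $k<k_1$. Since $\|u_{k_1}\|\le2m^4r$, we conclude that $k_1\ge(1-o(1))N_2$. ∎

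## VI. Inputs Near the Separating Hyperplane

After time $k_1$ we need estimates that hold for all nearby weight vectors at once. From now on, $M$ denotes a power of two. Put
$$S_M=\{y\in Q:0<w\cdot y\le M2^{-m}\},\qquad A(S)=\sum_{y\in S}yy^{\mathsf T}.$$
Let $M_0$ be the least power of two that is at least $m^8$, and let $M_1=2^{\lceil m^{3/4}\rceil}$. We first prove a restricted isometry property in the sense of [19].

**Lemma 3.** *There is $K=\lfloor c_1m/L\rfloor$, with $c_1>0$ absolute, such that the following holds with probability at least $1-e^{-cm}$. The Gram matrix of every set of at most $K$ points of $S_{M_0}$ has its eigenvalues in $[3m/4,5m/4]$.*

Proof. If the property fails, $S_{M_0}$ contains a minimal violating set, of some size $j$ with $2\le j\le K$. Write its Gram matrix as $m(I+E)$, where $E$ has zero diagonal.

If $j=2$, the points are neither equal nor opposite, so $\det(I+E)\ge1/m$. If $j\ge3$, let $t^{(i)}$ be a vector $t$ with its $i$th coordinate replaced by zero. Then
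$$\sum_it^{(i)}\cdot Et^{(i)}=(j-2)\,t\cdot Et,\qquad\sum_i\|t^{(i)}\|^2=(j-1)\|t\|^2.$$
Minimality gives $\|E\|\le\frac{j-1}{4(j-2)}\le\frac12$.

In both cases, the $j$ weighted sums have joint Gaussian density at most $\sqrt m$. A given minimal violating set thus lies in $S_{M_0}$ with probability at most $\sqrt m(M_02^{-m})^j$.

For $j$ independent uniform points of $Q$, the probability that $\|E\|>1/4$ is at most $2\cdot9^je^{-c_0m}$. This is the standard net and Bernstein estimate [20, Section 4.6]. The failure probability is therefore at most $\sum_{j\le K}2\sqrt m(9M_0)^je^{-c_0m}$. This is at most $e^{-cm}$ if $c_1$ is small. ∎

On the event of Lemma 3, splitting a set into blocks of size $K$ gives
$$\|A(S)\|\le2m+CL|S|\qquad(S\subset S_{M_0}).\tag{15}$$

**Lemma 4.** *Fix $\delta\in(0,1/50]$. W.h.p. the following statements hold.*

*(i) $|S_M|\le M$ for $\sqrt m\le M\le M_1$.*

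*(ii) Let $m^{1+\delta}\le M\le M_1$. Then $\|A(S_M)\|\le M$. Moreover, for every unit vector $u\perp w$, at least $M/L^5$ points $y\in S_M$ satisfy $u\cdot y\le-L^{-3}$.*

Proof. We use two facts, each for a fixed integer $j$.

First, the Gram determinant of $j$ linearly independent points of $Q$ is a positive integer. The joint density of their weighted sums is therefore at most $m^{j/2}$, and the inverse covariance matrix has norm $m^{O(1)}$. On $[0,2^{1-m}M_1]^j$, the density equals its value at zero times $1+O(2^{-m})$. We call this property *flatness*.

Second,
$$\mathbb E|S_{M_0}|^j\le m^{O(1)}.\tag{16}$$
Indeed, a subspace of dimension $i$ contains at most $2^i$ points of $Q$. Hence there are $O(2^{mi})$ ordered $j$-tuples of rank $i$. Each lies in $S_{M_0}$ with probability at most $(\sqrt mM_02^{-m})^i$.

*Pairs.* Put $M'=M/\sqrt{2\pi}$. A pair with overlap $\varrho=x\cdot x'/m\ne\pm1$ has density $(2\pi)^{-1}(1-\varrho^2)^{-1/2}$ at zero. For a uniform pair, the second, fourth and sixth moments of $\varrho$ are $1/m$, $3/m^2+O(m^{-3})$ and $O(m^{-3})$. Overlaps with $|\varrho|>1/2$ are exponentially rare. Flatness gives $\mathbb E|S_M|=M'(1+O(2^{-m}))$ and
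$$\mathbb E|S_M|^2=\mathbb E|S_M|+M'^2\Big(1+\frac1{2m}+O(m^{-2})\Big),$$
$$\mathbb E\|A(S_M)\|_F^2=m^2\,\mathbb E|S_M|+M'^2\Big(m+\frac32+O(m^{-1})\Big).$$
By Chebyshev's inequality, $\Pr(|S_M|>M)=O(1/M+1/m)$. There are $O(m^{3/4})$ values of $M$, so (i) follows. We also get $|S_{M_0}|/M_0\to(2\pi)^{-1/2}$ in probability.

The density at zero is even in $\varrho$. Pairing $x'$ with $-x'$ gives
$$\mathbb E\Big\|\sum_{y\in S_M}y\Big\|^2\le mM+O(m^22^{-m}M^2).$$
By Markov's inequality and a union bound, w.h.p.
$$\Big\|\sum_{y\in S_M}y\Big\|\le Mm^{-\delta/4}\qquad(m^{1+\delta}\le M\le M_1).\tag{17}$$

Let $\Pi$ be the orthogonal projection on $w^\perp$. For $S=S_{M_0}$,
$$\|A(S)-|S|\Pi\|_F^2=\|A(S)\|_F^2-(m+1)|S|^2+2|S|\sum_{y\in S}\frac{(w\cdot y)^2}{\|w\|^2}.$$
The last term has exponentially small expectation, by (16) and the Cauchy–Schwarz inequality. The other two terms have total expectation $O(m^2M_0+M_0^2/m)$. Thus, for $M=M_0$, w.h.p.
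$$\|A(S_M)/M-(2\pi)^{-1/2}\Pi\|=o(1).\tag{18}$$

*Changing the width.* Put $\epsilon_y=1$ on $S_M$ and $\epsilon_y=-1$ on $S_{2M}\setminus S_M$. Then
$$\frac1M\sum_{S_M}y^{\otimes j}-\frac1{2M}\sum_{S_{2M}}y^{\otimes j}=\frac1{2M}\sum_{S_{2M}}\epsilon_yy^{\otimes j}.\tag{19}$$
By flatness, the expected squared Frobenius norm of (19) is $O(m^j/M+m^{j+1}2^{-m})$. For $j=2,4$, the square roots of these bounds sum to $o(1)$ over $M_0\le M<M_1$. So w.h.p. the normalized second and fourth moment tensors vary by $o(1)$ over this entire range.

Now let $m^{1+\delta}\le M<M_0$. Put $Z=\sum_{S_{2M}}\epsilon_yyy^{\mathsf T}$ and $p=\lceil2/\delta\rceil$. Let $Z'$ be the same sum with independent uniform signs. We claim that
$$\mathbb E\operatorname{tr}Z^{2p}=\mathbb E\operatorname{tr}Z'^{2p}+o(1).$$
Expand both traces as sums over tuples. Each term is at most $m^{2p}$ in absolute value.

- Tuples in which every point has even multiplicity contribute equally to both traces. All other tuples contribute zero on average to $Z'$.
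- Suppose that some multiplicity is odd and the distinct points are linearly independent. By flatness, the expected sign is $O(2^{-m})$ conditionally on the tuple lying in $S_{2M}$. By (16), such tuples contribute $o(1)$ in total.
- Tuples whose distinct points are linearly dependent occur only when the event of Lemma 3 fails. They contribute $o(1)$, by (16) and the Cauchy–Schwarz inequality.

This proves the claim.

The matrix Khintchine inequality [21] states that $\mathbb E\operatorname{tr}(\sum\epsilon_iB_i)^{2p}\le(2p)^p\operatorname{tr}(\sum B_i^2)^p$ for fixed symmetric matrices $B_i$ and independent uniform signs. Here $\sum B_i^2=mA(S_{2M})$. On the event of Lemma 3, only tuples with bounded joint density occur, so the expectation of $|S_{2M}|^p$ over that event is $O(M^p)$. The complementary event is negligible, as above. Using (15), we get
$$\mathbb E\operatorname{tr}Z^{2p}\le Cm(mLM)^p,\qquad\mathbb E\|Z\|/M\le Cm^{1/(2p)}\sqrt{mL/M}.$$
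The last bounds sum to $o(1)$ over $M\ge m^{1+\delta}$. Hence (18) holds w.h.p. uniformly over the range in (ii). In particular, $\|A(S_M)\|\le M$.

*One-sided spread.* Let $u$ be a unit vector. Apply (15) to $S=\{y\in S_{M_0}:|u\cdot y|>L\}$. Since $|S|\le L^{-2}\sum_S(u\cdot y)^2$, we obtain $\sum_S(u\cdot y)^2\le4m$. It follows that $\sum_{S_{M_0}}(u\cdot y)^4\le4m^2+L^2M_0$. Hence $\sum_{S_M}(u\cdot y)^4\le2L^2M$ for $M_0\le M\le M_1$.

In both ranges of $M$, therefore, the points with $|u\cdot y|>L^2$ contribute $o(M)$ to $\sum_{S_M}(u\cdot y)^2$. If $u\perp w$, then (18) and (17) give successively
$$\sum_{S_M}|u\cdot y|\ge\frac M{3L^2},\qquad\sum_{S_M}(-u\cdot y)_+\ge\frac M{7L^2}.$$
Terms smaller than $L^{-3}$ contribute at most $M/L^3$ to the last sum. By the Cauchy–Schwarz inequality and $\|A(S_M)\|\le M$, there are at least $cM/L^4$ other terms. This proves (ii). ∎

## VII. Final Stage of Learning

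Assume the conclusions of Proposition 1 and Lemmas 3 and 4. The rest of the argument is deterministic. Put $D_0=m^{1+2\delta}$.

For every real vector $t$ indexed by $S_{M_0}$,
$$\|t\|\le\frac2{\sqrt m}\Big\|\sum_yt_yy\Big\|+\frac3{\sqrt K}\|t\|_1.$$
This follows from the block argument of [19]. Sort the coordinates by decreasing absolute value and split them into blocks of size $K$. The norms of all blocks except the first sum to at most $\|t\|_1/\sqrt K$. Now apply Lemma 3 to each block and use the triangle inequality.

Both sides of the displayed inequality are support functions of convex sets. The resulting inclusion says that for every vector $\beta$ indexed by $S_{M_0}$ there is $z\in\mathbb R^m$ with
$$\|z\|\le\frac{2\|\beta\|}{\sqrt m},\qquad|z\cdot y-\beta_y|\le\frac{3\|\beta\|}{\sqrt K}\quad(y\in S_{M_0}).\tag{20}$$

**Lemma 5.** *Let $p=\lambda2^mw$, where $1/4\le\lambda\le1$, and let $D_0\le D\le\exp(3m^{2/3})$.*

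*(a) There is $p_*$ with $\|p_*-p\|\le m$ and $p_*\cdot y\ge h+c_2m/L$ for all $y\in Y$. Here $c_2>0$ is absolute.*

*(b) If $\|u\|\le D$, then $|V(p+u)|\le CD$ and $\|G(p+u)\|\le CLD$.*

*(c) If $u\perp w$ and $\|u\|=D$, then $F(p+u)\gtrsim D^2$ and $\sum_{y\in V(p+u)}p\cdot y\gtrsim D^2$.*

Proof. We have $0<p\cdot y\le M$ on $S_M$, and $p\cdot y>M/4$ on $Y\setminus S_M$.

(a) Choose $M\in(K/1152,K/576]$. Apply (20) with $\beta=M$ on $S_M$ and $\beta=0$ elsewhere. Since $\|\beta\|\le M^{3/2}$, we get $\|z\|\le m$, and the deviations in (20) are at most $M/8$. Thus $p_*=p+z$ satisfies $p_*\cdot y\ge M/8$ on $S_{M_0}$. For the other points of $Y$ we have $p_*\cdot y\ge M_0/4-m^{3/2}$.

(b) Write $V=V(p+u)$. If $M\ge D$ and $y\in V\setminus S_M$, then $|u\cdot y|\ge M/5$. This requires $M\le5\sqrt mD$, so there are only $O(L)$ relevant values of $M$. By Lemma 4(ii), the shell $S_{2M}\setminus S_M$ contains at most $50D^2/M$ points of $V$.

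A subset $S\subset V$ contributes a vector of norm at most $2\sqrt{|S|\,\|A(S)\|}$ to $G$. Each shell therefore contributes $O(D)$. The innermost set $S_M$, with $D\le M<2D$, has $O(D)$ points and also contributes $O(D)$. Summation gives both bounds.

(c) Choose $M\in(D/(4L^3),D/(2L^3)]$. By Lemma 4(ii), at least $M/L^5$ points satisfy $(p+u)\cdot y\le M-D/L^3\le-M$. This proves the bound on $F$. By Lemma 4(i), at least half of these points satisfy $p\cdot y\ge M/(16L^5)$. This proves the second bound. ∎

Remark 3. The proof of (c), together with convexity, shows that every vector realizing $f$ makes an angle $O(D_02^{-m})$ with $w$. The best margin is therefore at most $2^{-n}n^{O(1)}$, as stated in the Introduction.

**Proof of Proposition 2.** All indices below precede the stopping time under consideration. If that time arrives earlier than described, there is nothing more to prove.

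*Step 1: reaching distance $D_0$.* By (3), the distance to any point $p_*$ from Lemma 5(a) never increases. Apply this with the value of $\lambda$ from Proposition 1. For every $k\ge k_1$ we can then write
$$w^k=\lambda_k2^mw+v_k,\qquad v_k\perp w,\qquad\tfrac14\le\lambda_k\le1,\qquad\|v_k\|\le\exp(3m^{2/3}).$$
Suppose that $\|v_k\|\ge D_0$. Use (3) with $p=\lambda_k2^mw$. By Lemma 5(b, c), $\alpha_k\gtrsim1$, and the bracket in (3) is $\gtrsim\|v_k\|^2$. Hence
$$\|v_{k+1}\|^2\le\|w^{k+1}-p\|^2\le(1-L^{-C})\|v_k\|^2.$$
So $\|v_{k_2}\|\le D_0$ at some index $k_2\ge k_1$ with $k_2-k_1\lesssim m^{2/3}$.

Now fix $p_*$ corresponding to $\lambda_{k_2}$. For $k\ge k_2$ we have $\|w^k-p_*\|\le2D_0$. Lemma 5(b) and its proof, with $D=3D_0$, give $V_k\subset S_{M_0}$ and $|V_k|\le CD_0$. By (15),
$$\|G_k\|^2\le4|V_k|\,\|A(V_k)\|\lesssim|V_k|D_0.\tag{21}$$

*Step 2: an error bound.* Let $d_k$ be the distance from $w^k$ to the polyhedron
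$$\Omega=\{v:v\cdot y\ge h\text{ for all }y\in S_{M_0}\}.$$
Apply (20) to $\beta_y=(h-w^k\cdot y)_+$. Since $\|\beta\|\le F_k$, the point $w^k+z$ violates each inequality of $\Omega$ by at most $3F_k/\sqrt K$. Therefore
$$(1-t)(w^k+z)+tp_*\in\Omega\quad\text{for}\quad t=\min\Big\{1,\frac{3LF_k}{c_2m\sqrt K}\Big\}.$$
It follows that
$$d_k\le\|z\|+2D_0t\lesssim m^{-1/2+2\delta}F_k.\tag{22}$$

*Step 3: halving the distance.* Put $\theta=c_2m/(2LD_0)$, so that $\theta\gtrsim m^{-2\delta}$. For the dead-zone rule take $X=1$. Suppose that $k\ge k_2$ and that a number $d>0$ satisfies
$$d_k\le d,\qquad\frac\tau{X\theta}\le d\le2D_0.$$
Let $p_0$ be the projection of $w^k$ on $\Omega$. Since $p_*\in\Omega$, we have $\|p_0-p_*\|\le2D_0$. The point
$$p=p_0+\frac d{2D_0}(p_*-p_0)$$
satisfies $\|w^k-p\|\le2d$ and $p\cdot y-h\ge\theta d$ on $S_{M_0}$.

For $k\le j<T(X)$ we have $|V_j|\ge X$. The bracket in (3) is then at least $|V_j|\theta d$. Summing (3) over these indices and using (21), we obtain
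$$\sum_{k\le j<T(X)}(\sigma F_j+\tau)\lesssim\frac{dD_0}\theta\lesssim d\,m^{1+4\delta}.\tag{23}$$
By (22), the sum of the $d_j$ over the same range is $\lesssim d\,m^{1/2+6\delta}$. Thus, within $m^{1/2+7\delta}\le m^{2/3}$ corrections, either time $T(X)$ arrives or $d_j\le d/2$.

*Step 4: termination.* Start with $d=2D_0$ and apply Step 3 repeatedly.

For the dead-zone rule, $\tau=0$, so $d$ may be arbitrarily small. After $O(L)$ halvings we have $d_k<h/\sqrt m$. Then $w^k\cdot y>0$ on $S_{M_0}$. There are no errors outside $S_{M_0}$, so learning stops.

For the additive rule, $O(L)$ halvings give $d_k\le\tau/(X\theta)$. Apply (23) with $d=\tau/(X\theta)$. Every summand is at least $\tau$, so the number of further corrections before $T(X)$ is $\lesssim m^{1+6\delta}/X$. ∎

## VIII. Comparison With Empirical Results

We report no new simulations. Those in [3] mostly use $h=\tau=0$, some use random initial vectors, and the distribution of the targets is not specified. Since our estimates are asymptotic, the comparison is only qualitative.

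1. The best coefficients found for $n=8,10,20$ were $1.991$, $1.997$ and $2.001$. In Theorem 1, the leading term at $\sigma=2$ is smaller by a factor of order $\log n$ than at any fixed $\sigma<2$. By Proposition 1, every fixed $\sigma\in(2,4)$ also requires $\Omega(n)$ corrections.
2. The number of corrections grew steeply as the coefficient increased from 3 to 3.9. The lower bound $N_\sigma$ of Proposition 1 has a pole at $\sigma=4$.
3. For $n=20$ and the initial vector $s(f)$, the average number of corrections was $6.809$. The leading term $n/\log_2n$ is about $4.6$.

## IX. Conclusions

For random linear threshold functions, the spectral rule of [3] terminates after $n^{1+o(1)}$ corrections, although the margin is exponentially small. Reflection with a dead zone terminates after $(1+o(1))n/\log_2n$ corrections. This answers the average-case form of the question in [3] for linear units, and explains the special role of the coefficient 2.

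For the additive rule, we obtained the leading constant only for the time at which fewer than $n^\varepsilon$ errors remain. We have not proved that the last errors disappear within $o(N_\sigma)$ further corrections. Termination for $\sigma>2$, arbitrary initial vectors, and polynomial threshold units of higher degree are also not covered.
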